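# Nested Windows: The Optimal Cost of Greedy Attribution under Exchangeable Gaussian Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy attribution orders the $n$ regions of an image with $\Theta(n^2)$ model evaluations. PhaseWin reduces this cost by trusting stale scores. Attribution objectives are not submodular, however, so a stale score need not bound a current one. We determine how much rescoring is necessary in an average-case model: the objective has exchangeable Gaussian interactions of both signs, and its scores fluctuate with a roughness exponent $h\in(0,1]$. For small $\varepsilon\ge0$, finding an ordering that violates at most $\varepsilon n^2$ greedy comparisons takes
$$\Theta\big(n\log^{1+1/h}\min\{n,1/\varepsilon\}\big)$$
evaluations. A deterministic hierarchy of windows attains this bound, even if arbitrary fixed saliencies are added to the regions. Without added saliencies, the lower bound holds for every adaptive algorithm. The exact greedy ordering thus costs $\Theta(n\log^2n)$ for independent Gaussian interactions of bounded order. For infinitely wide random networks on equal-norm regions, it costs $\Theta(n\log^2 n)$ with smooth activations and $\Theta(n\log^3n)$ with ReLU. In these models we also identify the limiting greedy insertion curve and show that $O(n)$ evaluations match it to any fixed accuracy.

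## 1 Introduction

Visual attribution asks which parts of an image support a model's response. Search-based methods answer by inserting regions one at a time, each time choosing the region that raises a score the most [2, 3]. The resulting orderings perform well on insertion and deletion tests. They are expensive because every remaining region is rescored after every insertion.

Gu et al. [1] proposed PhaseWin, which scans all regions occasionally and otherwise rescores only a window of leading candidates. In their experiments it stays close to greedy search at a fraction of the cost. They also show that the standard sufficiency–necessity objective is submodular only when it is modular, and they argue that real responses mix redundancy with synergy.

Two questions remain. The first is why stale scores can be trusted at all. Lazy greedy search is correct because diminishing returns make an old gain an upper bound. Under synergy, a neglected region may have become the best one. The complexity theorem of [1] does not settle this, since its hypothesis forces its bound to be quadratic (Remark 1). The second question is how far the cost can fall. Is greedy behavior available at linear cost, and what does each further gain in accuracy cost?

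We answer both questions for random objectives with dense interactions of both signs. Windows work because selection thins out the leading candidates. If many candidates lay just below the leader, their fluctuations would have carried many above it, and only one is removed per step. Making this precise shows that the next $\tau$ winners lie among roughly the $\tau\log^{1/h}n$ current leaders. One window for each scale $\tau$ then suffices, and no algorithm can do better by more than a constant factor.

Our contributions, all under Assumptions 1 and 2, are the following.

- **Exact greedy search at near-linear cost.** Nested windows return the greedy ordering itself, with probability at least $1-1/n$, after $O(n\log^{1+1/h}n)$ evaluations. If $\varepsilon n^2$ violated comparisons are allowed, the cost is $O(n\log^{1+1/h}(1/\varepsilon))$.
- **A matching lower bound.** When no deterministic saliencies are added, both bounds are optimal for small $\varepsilon$, even among algorithms that evaluate arbitrary masks.
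- **The insertion curve.** When the model also has a scaling limit, the greedy curve is determined by an inverse first-passage problem. Linearly many evaluations match it to any fixed accuracy.

These results are asymptotic and average-case. They compare with greedy search, not with the best ordering, and we do not claim that trained networks satisfy the assumptions.

## 2 Related Work

### 2.1 Efficient Greedy Search

Minoux's lazy algorithm [4] reproduces greedy search for submodular objectives and is quadratic in the worst case. For monotone submodular objectives and one cardinality, a $1-1/e-\varepsilon$ approximation takes linearly many queries [5, 6], which is optimal up to logarithms [7]. Guarantees for sums of submodular and supermodular functions depend on curvature [8].

Choosing the best of $1/\varepsilon$ random candidates at each step, as in [5], violates $O(\varepsilon n^2)$ comparisons in expectation for any objective, at cost $n/\varepsilon$. In our model the factor $1/\varepsilon$ becomes polylogarithmic. Reconstructing the objective is efficient when its interactions are sparse [9], but dense pairwise interactions already have $\Theta(n^2)$ unknowns. We know of no earlier subquadratic guarantee for the exact greedy ordering in that setting.

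### 2.2 Moving Scores and First-Passage Problems

Our algorithm is a recursive version of the phase-and-window idea of [1]. Its schedule also resembles successive halving [10]. A squared logarithm appears in the cost of maximizing a single Brownian path [11]. Here there are $n$ paths, coupled by selection and generally not Markov.

Klump [12] obtained the inverse first-passage problem as the limit of Brownian particles from which the extreme one is repeatedly removed. Our proof of Theorem 3 follows the barrier construction of [13] and Loynes' uniqueness argument [14]. The new step there is the reduction from greedy search on a set function to such a particle system.

## 3 Method

### 3.1 Problem Setup

Let $U$ be a set of $n$ regions, and let $G(S)$ be the response when only $S\subseteq U$ is visible. The sufficiency–necessity objective of [1] is
$$F(S)=G(S)+G(U)-G(U\setminus S).$$
We write $H$ for the objective being searched, which may be $G$ or $F$. Cost is the number of evaluations of $H$.

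For an ordering $\pi$, let $P_t=\{\pi_1,\dots,\pi_t\}$ and $R_t=U\setminus P_{t-1}$. The *score* of $e\in R_t$ at step $t$ is $Z_e(t)=H(P_{t-1}+e)$. Greedy search always takes the highest score. We measure departure from it by
$$\operatorname{inv}(\pi)=\frac1{n^2}\sum_{t}\#\{e\in R_t: Z_e(t)>Z_{\pi_t}(t)\},$$
which is zero exactly for a greedy ordering.

*Remark 1 (The block assumption of [1]).* Assumption 1 of [1] partitions $U$ into $q$ blocks. Its gap condition makes the $F$-gain from opening a block strictly larger than any gain inside an open block. But the definition of $F$ gives $F(\{e\})-F(\varnothing)=F(U)-F(U-e)$. If $e$ shared its block with another region, these would be one gain of each kind. Hence $q=n$, and the bound $O((q+1)n)$ of [1, Theorem 2] is quadratic.

We use the following model instead.

**Assumption 1 (Exchangeable Gaussian interactions).**
$$H(S)=\psi(|S|)+\sum_{e\in S}a_e+H_0(S).$$
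The trend $\psi$ and the saliencies $a_e$ are arbitrary and deterministic. The field $H_0$ is centered Gaussian, and its law is invariant under permutations of $U$.

For $1\le s\le t\le n-1$, take distinct regions $e,f$ and sets $A\subseteq B\subseteq U\setminus\{e,f\}$ of sizes $s-1$ and $t-1$. Define
$$K(s,t)=K(t,s)=\tfrac12\operatorname{Cov}\big(H(A+e)-H(A+f),\ H(B+e)-H(B+f)\big).$$
By exchangeability the choices do not matter. Taking all sets from one chain shows that $K$ is a covariance. Let $Y$ be the centered Gaussian process with covariance $K$.

**Assumption 2 (Roughness).** For constants $h\in(0,1]$ and $c_0,C_0>0$, we have $c_0\le\operatorname{Var}Y(t)\le C_0$ and, for $s<t$,
$$\operatorname{Var}\big(Y(t)-Y(s)\big)\le C_0\Big(\frac{t-s}{n}\Big)^h,\tag{1}$$
$$\operatorname{Var}\big(Y(t)\mid Y(1),\dots,Y(s)\big)\ge c_0\Big(\frac{\min\{t-s,\ n-1-t\}}{n}\Big)^h.\tag{2}$$

So scores drift by about $(r/n)^{h/2}$ in $r$ steps, and a constant share of the drift is unpredictable. The term $n-1-t$ accommodates $F$, whose last gains repeat its first ones. Section 4 verifies both assumptions for concrete models.

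Throughout, $n$ is sufficiently large. The constants $c,C>0$ and all implied constants depend only on $h,c_0,C_0$.

### 3.2 Nested-Window Search

The parameters are a batch size $w\le n/2$, which is a power of two, and a window factor $L\ge3$.

> **Algorithm 1.** Call $\mathrm{Phase}(U,\tau)$, where $\tau$ is the least power of two with $\tau\ge n$.
>
> $\mathrm{Phase}(W,\tau)$, where $t$ is the next free position (return at once if $t>n$):
> 1. Evaluate $Z_e(t)$ for every $e\in W$.
> 2. If $\tau=w$, append the $w$ best members of $W$ to the ordering and return.
> 3. Let $W'$ be the $\omega(t,\tau)=\lceil L\tau\sqrt{n/|R_t|}\,\rceil$ best members of $W$.
> 4. Call $\mathrm{Phase}(W',\tau/2)$. Remove the appended regions from $W'$ and call $\mathrm{Phase}(W',\tau/2)$ again.

If $W$ has fewer members than requested, all are taken. Each call fills the next $\min\{\tau,|R_t|\}$ positions, so the calls occupy fixed dyadic intervals of steps. A pruned region is reconsidered when an enclosing window is next rescored.

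A *comparison rule* is a deterministic procedure that chooses each $\pi_t$ from the differences $Z_e(s)-Z_f(s)$ with $s\le t$ and $e,f\in R_s$. Greedy search and Algorithm 1 are both comparison rules.

### 3.3 Theoretical Guarantees

**Theorem 1 (Complexity of nested windows).** *Under Assumptions 1 and 2, let $\varepsilon\in[0,1/2]$. For suitable $w$ and $L$, depending only on $n,\varepsilon,h,c_0,C_0$, Algorithm 1 makes*
$$O\big(n\log^{1+1/h}\min\{n,1/\varepsilon\}\big)$$
*evaluations and achieves $\operatorname{inv}(\pi)\le\varepsilon$ with probability at least $1-\varepsilon-1/n$. The case $\varepsilon=0$ gives the exact greedy ordering.*

**Theorem 2 (Optimality).** *Under Assumptions 1 and 2 with $a\equiv0$, there is a constant $\varepsilon_0>0$ with the following property. For $\varepsilon\in[0,\varepsilon_0]$, every randomized adaptive algorithm that achieves $\operatorname{inv}(\pi)\le\varepsilon$ with probability at least $1/3$ needs a budget of*
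$$\Omega\big(n\log^{1+1/h}\min\{n,1/\varepsilon\}\big)$$
*evaluations. This holds even if the algorithm knows the law of $H$ and each query returns an arbitrary linear combination of values of $H$.*

**Theorem 3 (Insertion curve).** *Under Assumptions 1 and 2, suppose that $a\equiv0$ and $\operatorname{Var}H(S)\le C_0n$ for all $S$. Suppose also that $K(s,t)\to K_\infty(u,v)$ whenever $n\to\infty$, $s/n\to u$ and $t/n\to v$. Let $Y_\infty$ be the continuous centered Gaussian process with covariance $K_\infty$.*

*There is a lower semicontinuous $b:[0,1)\to(-\infty,\infty]$ such that $T=\inf\{u:Y_\infty(u)\ge b(u)\}$ is uniform on $[0,1]$. This $T$ is almost surely unique. Put*
$$V(u)=\mathbb E\big[Y_\infty(u)\,\mathbf 1\{T\le u\}\big].$$
*Then $V(u)>0$ for small $u>0$. For any comparison rules with $\operatorname{inv}(\pi)\to0$ in probability,*
$$\max_{1\le t<n}\Big|\frac{H(P_t)-\psi(t)}{n}-V(t/n)\Big|\to0\quad\text{in probability.}$$

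**Corollary 1 (Greedy faithfulness at linear cost).** *Under the hypotheses of Theorem 3, for every $\eta>0$ there is a constant $C_\eta$ such that the following holds for all large $n$. Algorithm 1, run with at most $C_\eta n$ evaluations, produces a curve $t\mapsto H(P_t)$ uniformly within $\eta n$ of the greedy curve, with probability at least $1-\eta$.*

The gain of greedy search over the trend has order $n$, so $\eta$ measures relative error. We do not prove a rate for $C_\eta$. The proofs are in Appendices A and B.

## 4 Response Models

### 4.1 Independent Interactions

Fix $d\ge2$ and $v_1,\dots,v_d\ge0$ with $v_1,v_2>0$. Let
$$G(S)=\sum_{B\subseteq S,\ 1\le|B|\le d}I_B,$$
where the $I_B\sim\mathcal N(0,v_{|B|}n^{1-|B|})$ are independent. In any fixed context, each pair of regions is redundant or synergistic with equal probability.

### 4.2 Wide Random Networks

Suppose that all regions have the same norm, and that masking replaces a region by an orthogonal baseline of that norm. Two masked images then have cosine similarity $1-|S\triangle S'|/n$.

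Consider a fully connected network of fixed depth, with at least one hidden layer, independent centered Gaussian weights and no biases. Its infinite-width limit is a centered Gaussian field [15, 16]. After rescaling,
$$\operatorname{Cov}(G(S),G(S'))=n\,\xi\big(1-|S\triangle S'|/n\big).$$
Here $\xi$ is the composition of the layers' correlation maps. It is a power series with nonnegative coefficients and $\xi(1)=1$. We treat two cases.

- **Smooth:** $\xi''(1)<\infty$ and $\xi'''\not\equiv0$. This covers tanh, GELU and SiLU, which are nonpolynomial and have bounded second derivatives.
- **ReLU:** one layer has $\xi'(q)=1-\arccos(q)/\pi$ [15]. By the chain rule, $\xi'''(1-u)\asymp u^{-3/2}$ as $u\downarrow0$ at every fixed depth.

**Proposition 1.** *The following objectives satisfy the hypotheses of Theorems 1–3.*

| Model | Objective | $h$ | Cost of the exact greedy ordering |
|---|---|---|---|
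| Independent interactions | $G$ | $1$ | $\Theta(n\log^2n)$ |
| Wide network, smooth | $G$ or $F$ | $1$ | $\Theta(n\log^2n)$ |
| Wide network, ReLU | $G$ or $F$ | $1/2$ | $\Theta(n\log^3n)$ |

The proof is in Appendix C.

*Remark 2 (Searching $F$, measuring $G$).* For these networks, the field $G(S)+G(U\setminus S)$ is independent of the field $G(S)-G(U\setminus S)$. A comparison rule run on $F$ sees only the latter. Hence $G(P_t)=F(P_t)/2+O_{\mathbb P}(\sqrt{n\log n})$ uniformly in $t$. Corollary 1 therefore also covers the insertion curve of $G$, and its area, when the search is run on $F$.

## 5 Conclusion

For exchangeable Gaussian objectives of roughness $h$, windowed rescoring needs no diminishing returns. With one window per time scale, it is optimal up to a constant factor. Linear cost gives any fixed accuracy, while the exact greedy ordering requires a further factor of $\log^{1+1/h}n$. Extending these results to spatially structured interactions remains open.

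## References

1. Z. Gu, J. Zhang, L. Liu, X. Cao, H. Zhang. PhaseWin: An efficient search algorithm for faithful visual attribution. arXiv:2606.18008, 2026.
2. R. Chen et al. Less is more: Fewer interpretable region via submodular subset selection. ICLR, 2024.
3. R. Chen et al. Interpreting object-level foundation models via visual precision search. CVPR, 2025.
4. M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 1978.
5. B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, A. Krause. Lazier than lazy greedy. AAAI, 2015.
6. W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. NeurIPS, 2022.
7. B. Peng, A. Rubinstein. A near linear query lower bound for submodular maximization. ICML, 2025.
8. W. Bai, J. Bilmes. Greed is still good: Maximizing monotone submodular+supermodular functions. arXiv:1801.07413, 2018.
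9. Y. E. Erginbas, J. S. Kang, E. Polito, K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.
10. Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
11. J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. NeurIPS, 2018.
12. A. Klump. The inverse first-passage time problem as hydrodynamic limit of a particle system. *Methodol. Comput. Appl. Probab.*, 2023.
13. M. Beiglböck, M. Eder, C. Elgert, U. Schmock. Geometry of distribution-constrained optimal stopping problems. *Probab. Theory Relat. Fields*, 2018.
14. R. M. Loynes. Stopping times on Brownian motion: Some properties of Root's construction. *Z. Wahrsch. Verw. Gebiete*, 1970.
15. A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
16. J. Lee et al. Deep neural networks as Gaussian processes. ICLR, 2018.

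## Appendix A: Decoupling and Crowding

Let $(Y_e)_{e\in U}$ be independent Gaussian processes on $\{1,\dots,n-1\}$, where $Y_e$ has constant mean $a_e$ and covariance $K$. A comparison rule can be run with $Y_e(t)$ in place of $Z_e(t)$. We call this the *particle model*. Its paths do not depend on the choices made, and they continue after selection.

**Lemma 1 (Decoupling).**

1. *For each fixed ordering, the arrays $Z_e(t)-Z_f(t)$ and $Y_e(t)-Y_f(t)$, indexed by $t<n$ and $e,f\in R_t$, have the same law.*
2. *For a comparison rule, the output ordering and its array have the same joint law in both models.*
3. *If $a\equiv0$ and $\operatorname{Var}H(S)\le C_0n$, the two runs can be coupled so that their orderings and arrays agree and*
$$\max_{1\le t<n}\Big|H(P_t)-\psi(t)-\sum_{e\in P_t}Y_e(t)\Big|=O_{\mathbb P}(\sqrt{n\log n}).$$

*Proof.* (1) The means agree. Let $s\le t$, let $e\in R_s$, and let $f,f'\in R_t$ be distinct. Swapping $f$ and $f'$ fixes both prefixes and negates $Z_f(t)-Z_{f'}(t)$. Therefore
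$$\operatorname{Cov}\big(Z_e(s),Z_f(t)-Z_{f'}(t)\big)=K(s,t)\big(\mathbf 1\{e=f\}-\mathbf 1\{e=f'\}\big).$$
The particles satisfy the same identity, and it determines the covariance of the array.

(2) The event that the rule outputs a given $\pi$ is determined by the array of $\pi$. Apply (1) and sum over $\pi$.

(3) Fix $\pi$ and $f,f'\in R_s$. The same swap gives
$$\operatorname{Cov}\big(H(P_t),Z_f(s)-Z_{f'}(s)\big)=K(s,t)\big(\mathbf 1\{f\in P_t\}-\mathbf 1\{f'\in P_t\}\big).$$
When only $f$ lies in $P_t$, this uses the definition of $K$ with $A=P_{s-1}$ and $B=P_t-f$. The sum $\sum_{e\in P_t}Y_e(t)$ has the same covariances with the particle array. Given the output and its array, $H(P_t)-\psi(t)$ and this sum are thus Gaussian, with equal means and variances at most $C_0n$. Couple by (2) and take a union bound over $t$. ∎

In the particle model, write $N_t(b)=\#\{e\in R_t:Y_e(t)\ge b\}$.

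**Lemma 2 (No crowding).** *Fix a comparison rule, a step $t<n$ and a real $z\ge1$. Put $x=(z/n)^{h/2}$. With probability at least $1-n^{-4}$, all real $b$ satisfy*
$$N_t(b-x)\le C\Big(N_t(b)+z\sqrt{n/|R_t|}+\log n\Big).$$

*Proof.* We may assume $R:=|R_t|\ge4$. First fix $b$. Let $k=\lceil4/h\rceil$ and
$$\varphi(y)=2^{-k-1}\sum_{i=0}^k(-1)^i\binom ki\mathbf 1\{b+(i-1)x\le y<b+ix\}.$$
This function vanishes below $b-x$, equals $2^{-k-1}$ on $[b-x,b)$, and satisfies $|\varphi|\le1/2$.

Integrating $\varphi$ against a Gaussian density $p$ of variance $v$ produces a $k$-th finite difference of $p$. The integral is therefore at most $x^{k+1}\|p^{(k)}\|_\infty\le C(x/\sqrt v)^{k+1}$ in absolute value, whatever the mean. If $v\ge c_0(r/n)^h$, it is at most
$$C\min\{1,z^2/r^2\}.\tag{3}$$

Let $\mathcal F_s$ be generated by all paths up to time $s$, with $\mathcal F_0$ trivial. Let $T_e$ be the position of $e$ in the output. For $s\le t$ put
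$$m_e(s)=\mathbb E[\varphi(Y_e(t))\mid\mathcal F_s],\qquad Q_s=\prod_{e\in U}\big(1+m_e(\min\{s,T_e\})\big).$$
The set $R_s$ is $\mathcal F_{s-1}$-measurable, and the variables $m_e(s)$ are conditionally independent given $\mathcal F_{s-1}$. So $Q$ is a positive martingale. By Markov's inequality, with probability at least $1-n^{-8}$,
$$\log Q_t\le\sum_e|m_e(0)|+8\log n.$$
Separating the remaining regions from the selected ones gives
$$\log Q_t\ge c\big(N_t(b-x)-N_t(b)\big)-N_t(b)-2\sum_{s<t}|m_{\pi_s}(s)|.$$
By (2), (3), $\operatorname{Var}Y(t)\ge c_0$ and $n-1-t\ge R/2$,
$$\sum_e|m_e(0)|+\sum_{s<t}|m_{\pi_s}(s)|\le C\sum_{r\ge1}\min\{1,z^2/r^2\}+\frac{Cnz^2}{R^2}\le C\Big(z+\frac{nz^2}{R^2}\Big).$$
Also $N_t(b-x)\le R$, and $\min\{R,nz^2/R^2\}\le z\sqrt{n/R}$. This proves the bound for fixed $b$.

Now apply it with width $2x$ at the grid points $b'\in x\mathbb Z$. It is trivial unless $[b'-2x,b')$ contains a particle. Except with probability $ne^{-cn^2}$, up to a constant factor, every $|Y_e(t)-a_e|$ is at most $n$. Then only a fixed set of at most $n^3$ grid points matters, and a union bound covers them. For real $b$, take the grid point $b'\in[b,b+x)$ and use $N_t(b-x)\le N_t(b'-2x)$ and $N_t(b')\le N_t(b)$. ∎

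## Appendix B: Proofs of the Main Theorems

### Proof of Theorem 1

By Lemma 1 we may work in the particle model, where ties have probability zero. Put $\ell=\log(2n/w)$ and $L=C_*\ell^{1/h}$, with $C_*$ a large constant.

**Cost.** A call passes at most $\min\{n,\omega(t,\tau)\}$ regions to each of its two children. Among calls of length $\tau$, the $i$-th before the last has $|R_t|\ge i\tau$. The children of these calls therefore make at most
$$2n+4\sum_{1\le i\le n/\tau}L\tau\sqrt{n/(i\tau)}=O(Ln)$$
evaluations. There are $O(\ell)$ lengths, so the total is $O(n\ell^{1+1/h})$.

**A good event.** Let $x_\tau=A\sqrt\ell\,(\tau/n)^{h/2}$, with $A$ a large constant. Call a region *wild* if its path oscillates by more than $x_\tau$ during some call of length $\tau$. Otherwise call it *tame*.

By (1) and Dudley's entropy bound, the expected oscillation during such a call is at most $C(\tau/n)^{h/2}$. By Gaussian concentration, it exceeds $x_\tau$ with probability at most $e^{-cA^2\ell}$. There are at most $4n/w$ calls, so a region is wild with probability at most $(w/n)^3$. Hence fewer than $w$ regions are wild, except with probability $(w/n)^2$.

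For a call of length $\tau$ starting at $t<n$, let $b$ be the $3\tau$-th largest value of $Y_e(t)$ in $R_t$. Apply Lemma 2 with $z=(4A^2\ell)^{1/h}\tau$. Since $\log n\le w\ell\le\tau\ell^{1/h}$, for $C_*$ large we get
$$N_t(b-2x_\tau)\le L\tau\sqrt{n/|R_t|}\tag{4}$$
for all calls, except with probability $4n^{-3}$. If $|R_t|<3\tau$, set $b=-\infty$, and (4) is trivial. Assume from now on that both events hold.

**Leaders are never pruned.** Let $e$ be among the $w$ best tame members of $R_s$ at step $s<n$. Consider a call of length $\tau$ that starts at $t$ and contains $s$. If $b$ is finite, at least $w$ of the $3\tau$ leaders at time $t$ are tame and still available at time $s$. Their scores are then at least $b-x_\tau$. So $Y_e(s)\ge b-x_\tau$, and hence $Y_e(t)\ge b-2x_\tau$. This also holds when $b=-\infty$.

By (4), $e$ is among the $\omega(t,\tau)$ best members of $R_t$, so the call does not prune it. By induction from the root, $e$ is in the input of every call that contains $s$.

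**Accuracy.** Consider a call of length $w$ starting at $t<n$. Its input contains the $w$ best tame members of $R_t$. Each region it appends is therefore beaten at time $t$ by at most $w-1$ tame and $w-1$ wild regions. For $w=1$, this is exactly the greedy choice.

For general $w$, an appended region $f$ has $Y_f(t)\ge b$. Suppose $f$ is tame and a tame region $e$ beats it at the step where $f$ is placed. Then $Y_e(t)\ge b-2x_w$, so (4) bounds the number of such $e$. Pairs involving a wild region number at most $2wn$. Thus
$$n^2\operatorname{inv}(\pi)\le Lw\sum_{s}\sqrt{n/|R_s|}+2wn\le4Lwn.$$

Take $w$ to be the largest power of two not exceeding $\max\{1,c\varepsilon^2n\}$. Either $w=1$, or $4Lw/n\le C\sqrt{w/n}\le\varepsilon$ for $c$ small. In both cases $\ell=O(\log\min\{n,1/\varepsilon\})$. The failure probability is at most $(w/n)^2+4n^{-3}\le\varepsilon+1/n$. ∎

### Proof of Theorem 2

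We show that a nearly greedy ordering must win many comparisons narrowly, at many scales. An algorithm with few queries leaves too many of them uncertain.

**Setup.** It suffices to treat $1/n\le\varepsilon\le\varepsilon_0$, $\psi=0$ and deterministic algorithms. Write $H$ as a linear image of a standard Gaussian vector $g$, and orthonormalize the algorithm's $m$ queries as they are made. Given the transcript, $g$ is its conditional mean $\bar g$ plus a standard Gaussian orthogonal to the queries. Moreover $\mathbb E\|\bar g\|^2\le m$.

Suppose $\Lambda^\pi$ is a linear function of $g$ with the same covariance $\Sigma$ for every fixed ordering $\pi$. At the algorithm's output, it follows that
$$\mathbb E\|\Lambda^\pi\|^2\le\operatorname{tr}\Sigma+m\|\Sigma\|.\tag{5}$$

We will choose a small constant $\gamma\le1$, and then $\varepsilon_0$ small in terms of $\gamma$. No other constant depends on $\gamma$. Set
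$$J=\Big\lfloor\tfrac1{30}\log_2\tfrac1\varepsilon\Big\rfloor,\quad\delta=2^{-J},\quad M=2\lfloor\gamma J^{1/h}\rfloor,\quad w=\lfloor\delta^3n\rfloor,\quad n'=w\Big\lfloor\frac n{2w}\Big\rfloor.$$
Then $1/n\le\varepsilon\le\delta^{30}$ and $0.49n\le n'\le n/2$. Draw $o$ uniformly from $\{0,\dots,w-1\}$, independently of $g$. For $J\le j<2J$ and $0\le i<M$, define
$$r_{ji}=o+w2^j(M+i),\qquad\sigma_j=(w2^jM/n)^{h/2}.$$
Different triples $(o,j,i)$ give different lags. We have $w2^jM\le r_{ji}\le2w2^jM\le n/4$ and $\sigma_j\ge\delta$.

For $1\le t\le n'$, consider the normalized winning margins
$$X_{tji}=\sigma_j^{-1}\big(Z_{\pi_t}(t)-Z_{\pi_{t+r_{ji}}}(t)\big).$$
There are $N=n'JM$ of them, and $N$ has the order claimed in the theorem. Suppose that $m\le N/100$ and that the event $E=\{\operatorname{inv}(\pi)\le\varepsilon\}$ has probability at least $1/3$.

For a fixed ordering, label the regions by position. Lemma 1(1) then lets us compute covariances from the representation $X_{tji}=\sigma_j^{-1}(Y_t(t)-Y_{t+r_{ji}}(t))$.

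**Step 1: the average margin is bounded.** Fix $o$ and $i$. Write $r_j=r_{ji}$ and $\Lambda=\sum_{t,j}X_{tji}$. Let $\tilde Y$ equal $Y$ on $\{1,\dots,n'\}$ and zero elsewhere on $\mathbb Z$. For a fixed ordering, grouping terms by particle gives
$$\operatorname{Var}\Lambda=\mathbb E\sum_{p\in\mathbb Z}\Big(\sum_j\sigma_j^{-1}\big(\tilde Y(p)-\tilde Y(p-r_j)\big)\Big)^2.$$

At frequency $\theta\in[-\pi,\pi]$, this convolution has a multiplier of modulus at most $2\sum_j\sigma_j^{-1}\min\{|\theta|r_j,1\}$. Up to constant factors, the summands increase geometrically and then decrease geometrically. The squared multiplier is therefore at most
$$C\sum_j\sigma_j^{-2}\min\{\theta^2r_j^2,1\}\le C\sum_j\frac1{\sigma_j^2r_j}\sum_{s=1}^{r_j}(2-2\cos s\theta).$$
By (1) and $h\le1$,
$$\mathbb E\sum_p\big(\tilde Y(p)-\tilde Y(p-s)\big)^2\le C_0n(s/n)^h+2C_0s\le3C_0n(s/n)^h.$$
Parseval's identity now yields $\operatorname{Var}\Lambda\le CnJ$.

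Define $\Lambda'$ like $\Lambda$, with the same regions, but score them at the last time in $1+w\mathbb Z$ not exceeding $t$. For a fixed ordering, each particle contributes at most two short increments to $\Lambda-\Lambda'$ for each $j$. Hence
$$\operatorname{Var}(\Lambda-\Lambda')\le Cn\Big(\sum_j\sigma_j^{-1}(w/n)^{h/2}\Big)^2\le Cn\delta^h.$$
At the output, (5) gives $\mathbb E|\Lambda-\Lambda'|\le Cn\sqrt{JM\delta^h}\le Cn$.

Cut the positions after each element of $w\mathbb Z\cup(o+w\mathbb Z)$. This makes at most $\delta^{-4}$ pieces, and $\Lambda'$ depends only on which piece contains each region. As $\pi$ varies, $\Lambda'$ therefore ranges over at most $2^{4Jn}$ centered Gaussian variables, each of variance at most $CnJ$. So $\mathbb E\max_\pi|\Lambda'|\le CnJ$. Summing over $i$, we obtain at the output
$$\mathbb E\Big|\sum_{t,j,i}X_{tji}\Big|\le CN.\tag{6}$$

**Step 2: on success, few margins are negative.** Let $\nu$ be the number of negative coordinates of $X$. Each is a violated comparison, and different values of $o$ test different comparisons. Hence
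$$\mathbb E[\nu\mathbf 1_E]\le\varepsilon n^2/w\le2\delta^{27}n.\tag{7}$$

For fixed $\pi,o,j,i$, the vector $(X_{tji})_t$ is distributed as a difference of two vectors, each with independent coordinates. Its covariance has norm at most $4C_0\delta^{-2}$. By (5),
$$\mathbb E\|X\|_2^2\le CJM\delta^{-2}(n+m)\le\delta^{-3}n.$$
The negative coordinates have total absolute value at most $\sqrt\nu\,\|X\|_2$. By Cauchy–Schwarz and (7), $\mathbb E[\sqrt\nu\,\|X\|_2\mathbf 1_E]\le n$. Together with (6), this gives a constant $C_1$ such that
$$\mathbb E\big[\|X\|_1\mathbf 1_E\big]\le C_1N.\tag{8}$$

**Step 3: many margins remain uncertain.** Fix $\pi$ and $o$. We claim that, given any $N/50$ or fewer linear functionals of $g$, some coordinate of $X$ has conditional variance at least $c_1M^{-h}$.

In the particle representation, put $X'_{tji}=\sigma_j^{-1}Y_{t+r_{ji}}(t)$. For $n/4<p\le n'$, every $j$ and every even $i$, let
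$$D_{pji}=\sigma_j^{-1}\big(Y_p(p-r_{ji})-Y_p(p-r_{j,i+1})\big).$$
There are $N_D\ge N/5$ such variables. They are differences of disjoint pairs of coordinates of $X'$. For each particle they are increments over disjoint intervals, of lengths $w2^j$.

By (1), the matrix $M^h\operatorname{Cov}D$ has trace at most $C_0N_D$. By (2), applied in time order, its determinant is at least $c_0^{N_D}$. Its eigenvalues therefore satisfy $\sum_k\max\{0,-\log\lambda_k\}\le CN_D$, so at least half of them exceed a positive constant. By interlacing, $\operatorname{Cov}X'$ has at least $N/10$ eigenvalues above $cM^{-h}$.

Conditioning on one linear functional subtracts a matrix of rank at most one from a Gaussian covariance. Given the $n'\le N/100$ variables $Y_t(t)$, the vectors $X$ and $X'$ have the same covariance. So $\operatorname{Cov}X$ has at least $N/10-N/100$ eigenvalues above $cM^{-h}$. At least $N/20$ survive conditioning on $N/50$ functionals. Taking the trace proves the claim.

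**Step 4: contradiction.** Condition on the transcript and on $o$. Using Step 3 repeatedly, choose $N'=\lfloor N/100\rfloor$ coordinates $X^{(1)},\dots,X^{(N')}$, each with variance at least $c_1M^{-h}$ given its predecessors. They are necessarily distinct. Put $A=10^4C_1$ and
$$\zeta_k=\mathbf 1\{X^{(k)}>A\}+\delta^{-1}\mathbf 1\{X^{(k)}<0\}.$$

If the conditional mean of $X^{(k)}$ exceeds $A$, the first event has conditional probability at least $1/2$. Otherwise the second has conditional probability at least $c\exp(-CA^2M^h)$. Choose $\gamma$ so small that this is at least $\delta=2^{-J}$. In both cases $\zeta_k$ has conditional mean at least $1/2$.

Since $0\le\zeta_k\le1/\delta$, Azuma's inequality gives $\sum_k\zeta_k\ge N'/4$ except with probability $e^{-c\delta^2N'}\le1/6$. Thus
$$\mathbb E\Big[\mathbf 1_E\sum_k\zeta_k\Big]\ge\frac{N'}{24}\ge\frac N{2500}.$$
But $\sum_k\zeta_k\le\|X\|_1/A+\nu/\delta$. By (7) and (8), the same expectation is at most $N/10^4+2\delta^{26}n\le N/5000$, a contradiction. ∎

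### Proof of Theorem 3

By Lemma 1(3), it suffices to find the limit of $n^{-1}\sum_{e\in P_t}Y_e(t)$ in the particle model. Rescale time to $[0,1]$, interpolate the paths linearly, and extend them as constants at the ends. By (1) and Kolmogorov's criterion, they converge in law to $Y_\infty$ in $C[0,1]$.

Let $\mu_n$ be the empirical law of the pairs $(Y_e,T_e/n)$. Its marginals converge in probability to the law of $Y_\infty$ and to the uniform law. Every subsequence has a further subsequence along which these convergences, and $\operatorname{inv}(\pi)\to0$, hold almost surely. Fix such a realization. Then $(\mu_n)$ is tight. Let $\mu$ be a limit point, and let $(Y_\infty,T)$ have law $\mu$.

**The limit is a first-passage time.** The open set
$$O=\{((y,u),(y',u')):u<u',\ y(u)<y'(u)\}$$
has $\mu_n^{\otimes2}(O)=\operatorname{inv}(\pi)$. Hence $\mu^{\otimes2}(O)=0$, and $O$ contains no pair of points from the support of $\mu$. Define
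$$b(u)=\sup\{y'(u):(y',u')\in\operatorname{supp}\mu,\ u'>u\}.$$
This function is lower semicontinuous. Almost surely, $Y_\infty\le b$ before $T$ and $Y_\infty(T)\ge b(T)$.

For fixed $u<1$, let $\Psi=\max_{s\le u}(Y_\infty(s)-b(s))$. We claim that $\mathbb P(\Psi=0)=0$. At a maximizer $s$, some rational $v$ has $K_\infty(s,v)\ne0$. For each such $v$, write $Y_\infty=Y^\perp+\chi K_\infty(\cdot,v)$, where $\chi$ is a nondegenerate Gaussian independent of $Y^\perp$. Given $Y^\perp$, the quantity $\Psi$ is convex in $\chi$, and $K_\infty(s,v)$ is a subgradient. A convex function has at most two zeros with a nonzero subgradient. A union over $v$ proves the claim.

Now $T\le u$ implies $\Psi\ge0$, and $T>u$ implies $\Psi\le0$. Using the claim for all rational $u$, we find that $T$ is almost surely the first-passage time over $b$. Applying this to greedy search proves existence.

**Uniqueness.** Suppose that $b$ and $b'$ both have uniform passage times, $T$ and $T'$. Let $B=\{s:b(s)\le b'(s)\}$ and $T''=\min\{T,T'\}$. If $T''\in B$ then $T''=T$, and otherwise $T''=T'$. Hence
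$$\mathbb P(T''\le u)\le\mathbb P(T\in B\cap[0,u])+\mathbb P(T'\in[0,u]\setminus B)=u.$$
This forces $T=T''=T'$ almost surely. So the limit point is unique, and $\mu_n\to\mu$ in probability.

**The curve.** At $u=t/n$, our sum equals $\int y(u)\mathbf 1\{u'\le u\}\,d\mu_n(y,u')$. The paths are continuous, $T$ has no atoms, and $\mathbb E\|Y_e\|_\infty^2\le C$ permits truncation. So these integrals converge to $V(u)$ in probability, uniformly in $u$.

Finally, $\mathbb P(Y_\infty(s)\le b(s))\ge1-s$ gives $b\ge c\sqrt{\log(1/u)}$ on $[0,u]$ for small $u$. The oscillation of $Y_\infty$ on $[0,u]$ has Gaussian tails at scale $u^{h/2}$. Therefore $V(u)\ge(c-Cu^{h/2})\,u\sqrt{\log(1/u)}>0$ for small $u$. ∎

### Proof of Corollary 1

Each fixed $\varepsilon>0$ in Theorem 1 gives linear cost. If no fixed $\varepsilon$ worked, the conclusion would fail along some sequences $\varepsilon_k\to0$ and $n_k\to\infty$. Along them, $\operatorname{inv}(\pi)\to0$ in probability. Theorem 3 then gives Algorithm 1 and greedy search the same deterministic limit curve, a contradiction. ∎

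## Appendix C: Verification of the Response Models

We prove Proposition 1. Constants here depend on the model. Assumption 1 and the bound $\operatorname{Var}H(S)=O(n)$ are immediate in every case. The convergence of $K$ and the bounds on $\operatorname{Var}Y(t)$ can be read from the formulas below. It remains to check (1) and (2).

**Independent interactions.** Here
$$K(s,t)=\sum_{p=1}^dv_pn^{1-p}\binom{\min\{s,t\}-1}{p-1}.$$
So $Y$ has independent increments, with one-step variances between $v_2/n$ and $C/n$. This gives $h=1$.

**Networks, $H=G$.** The covariance depends only on $r=|t-s|\le n-2$:
$$K(r)=n\Big[\xi\Big(1-\frac rn\Big)-\xi\Big(1-\frac{r+2}n\Big)\Big].$$
Near $u=0$ we have $\xi''(1-u)\asymp u^{h-1}$, with $h=1$ in the smooth case and $h=1/2$ for ReLU. Integrating twice gives $K(0)-K(r)\asymp(r/n)^h$. This proves (1).

The sequence $K(r)$ is nonnegative, decreasing and convex. As in Pólya's criterion,
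$$K(r)=K(n-2)+\sum_{k=1}^{n-2}\lambda_k(k-r)_+,\qquad\lambda_k\ge0.$$
Thus $Y$ is distributed as a random constant plus independent moving sums of white noise. Given the constant and all noise up to time $s$, the variance of $Y(s+r)$ is $\sum_k\lambda_k\min\{k,r\}=K(0)-K(r)$. This proves (2).

**Networks, $H=F$.** The term $G(U)$ cancels in differences, and direct calculation gives
$$K_F(r)=2K(r)+2K(n-2-r).$$
Hence $K_F(0)-K_F(r)\le2(K(0)-K(r))$, which proves (1).

View $K_F$ as a circulant matrix on $\mathbb Z_{n-2}$, with eigenvalues $\hat K(\theta)$ at frequencies $|\theta|\le\pi$. Let $\Delta(r)$ be its second difference, which is nonnegative for $r\ne0$. We have $\hat K(0)\ge cn$ and
$$(2-2\cos\theta)\hat K(\theta)=\sum_{r\ne0}\Delta(r)(1-\cos r\theta).$$
In the smooth case, $\Delta(r)\ge cn^{-2}$ for all $r\ne0$, so the sum is at least $c/n$ when $\theta\ne0$. For ReLU, $\Delta(r)\ge cn^{-1/2}r^{-3/2}$ for $1\le r\le n/2$. The terms with $r\le\pi/|\theta|$ then contribute at least $c(|\theta|/n)^{1/2}$. In both cases,
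$$\hat K(\theta)\ge cn^{-h}|\theta|^{-1-h}\qquad(\theta\ne0).$$

Let $r=\min\{t-s,n-1-t\}$, which we may assume is positive. Let $y(p)=(1-|p-t|/r)_+$. This vector equals $1$ at $t$ and vanishes at $1,\dots,s$. It satisfies $\|y\|_2^2\le2r$, and its first difference satisfies $\|\nabla y\|_2^2=2/r$. By Parseval's identity and Hölder's inequality,
$$y^\top K_F^{-1}y\le C+Cn^h\|\nabla y\|_2^{1+h}\|y\|_2^{1-h}\le C(n/r)^h.$$

The error of any linear predictor of $Y(t)$ from $Y(1),\dots,Y(s)$ has the form $\beta^\top Y$ with $\beta^\top y=1$. By Cauchy–Schwarz, its variance is at least $1/(y^\top K_F^{-1}y)\ge c(r/n)^h$. This proves (2). ∎
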